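# A Necessary and Sufficient Gaussian Min-Max Theorem and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon's theorem compares the min-max values of two Gaussian processes whose increments are ordered at every pair of indices. Few useful pairs of processes meet this requirement, and it already fails for Gaussian matrices with two dependent blocks. We determine all pairs for which the comparison holds to leading order. For processes with bounded variances and at most $e^N$ indices, it holds up to $o(\sqrt N)$ if and only if the indices that violate Gordon's conditions, within rows or between averages of rows, contain no exponentially large clique. As a consequence, we prove a Gaussian min-max theorem, without convexity, for matrices with an arbitrary bounded covariance. We apply it to regression from dependent sources and to escape through a mesh.

## I. Introduction and Motivation

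Let $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^d$ and $h\in\mathbb R^n$ be standard Gaussian, and let $w,v$ range over subsets of the unit spheres. The Gaussian min-max theorem (GMT) bounds the primary optimization (PO)

$$\min_w\max_v\; v^TGw+\psi(w,v)$$

from below by the auxiliary optimization (AO)

$$\min_w\max_v\; g^Tw+h^Tv+\psi(w,v).$$

The proof checks Gordon's conditions [1] for $X_{wv}=v^TGw$ and $Y_{wv}=g^Tw+h^Tv$. Applying the same comparison to a convex problem and to its dual gives the convex Gaussian min-max theorem (CGMT) [2].

Akhtiamov, Bosch, Ghane, Varma and Hassibi [3] verified the conditions for $\sum_\ell v_\ell^TG_\ell\Sigma_\ell^{1/2}w$ with independent $G_\ell$. They asked which further pairs of processes are comparable, especially when the $G_\ell$ are dependent.

Dependence breaks the conditions at once. Let $X_{wv}=\operatorname{Re}v^*Gw$ and $Y_{wv}=\operatorname{Re}(g^*w+h^*v)$, where $G,g,h$ have standard Gaussian real and imaginary parts. In real coordinates, $G$ consists of two dependent blocks. Between $(w,v)$ and $(e^{i\pi/3}w,e^{-i\pi/3}v)$, the increment of $X$ has variance $3$ and that of $Y$ has variance $2$. This is the wrong order.

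Applications, however, use the comparison only to leading order. We give a necessary and sufficient condition for such a comparison between two arbitrary Gaussian processes. Violations of Gordon's conditions may be large and numerous. They matter exactly when exponentially many indices *pairwise* violate them.

We then show that such cliques cannot occur for a Gaussian matrix with bounded covariance and its natural auxiliary process. The GMT therefore requires no independence.

## II. Related works

Other pairs satisfying Gordon's conditions exactly appear in [4], [5] and [6]. Mallory, Huang and Austern [6] allow a covariance that is a sum of $M$ Kronecker products of positive semidefinite matrices, at the price of a factor $2^M$.

Two recent works treat $\operatorname{Tr}(V^TGW)$ with a fixed number of columns. Ghane, Malik and Hassibi [7] prove an asymptotic CGMT with a nested AO, and show that their pair admits no finite-dimensional inequality of Gordon's type. Our Theorem 4 uses the same order of nesting. The work closest to ours is [8]. It proves an asymptotic matrix Gordon inequality without convexity, by perturbing the outer of two nested Gibbs measures so that its overlap matrix becomes symmetric. We also perturb Gibbs measures. Our criterion needs no overlap matrix or bilinear structure, and it is also necessary.

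We use the smooth-maximum interpolation of Chatterjee [9], whose error bound for the Sudakov–Fernique inequality covers uniformly small violations. The Ghirlanda–Guerra identities [10], and their use to build cliques of bounded size, come from Talagrand's positivity principle as developed by Panchenko [11], [12]. Log-concavity of the disorder given a Gibbs sample appears in Eldan [13]. The main new step is the passage from bounded to exponential cliques in Lemma 1.

## III. Preliminaries

### A. Gordon's comparison inequality

Let $X=(X_{ij})$ and $Y=(Y_{ij})$ be centered Gaussian processes indexed by finitely many rows $i\in I$ and entries $j\in J_i$. For a deterministic array $\psi$, write

$$\operatorname{val}(X+\psi)=\mathbb E\min_i\max_j\,(X_{ij}+\psi_{ij}),\qquad 
\operatorname{Def}(X,Y)=\sup_\psi\big[\operatorname{val}(Y+\psi)-\operatorname{val}(X+\psi)\big].$$

By sending entries of $\psi$ to $\pm\infty$, we may delete rows, and entries within rows, when bounding $\operatorname{Def}$ from below. In particular $\operatorname{Def}\ge0$. Put $d_X^2(s,s')=\mathbb E(X_s-X_{s'})^2$.

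**Theorem 1 (Gordon [1]).** *If $d_X\ge d_Y$ within each row and $d_X\le d_Y$ between different rows, then $\operatorname{Def}(X,Y)=0$.*

Deleting all but two entries shows that these conditions are also necessary for $\operatorname{Def}(X,Y)=0$.

### B. Standard Gaussian facts

**(F1)** A $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma$-sub-Gaussian about its mean. The maximum of $M$ centered $\sigma$-sub-Gaussian variables has mean at most $\sigma\sqrt{2\log M}$.

**(F2)** (Sudakov–Fernique and Sudakov.) If $d_U\ge d_V$, then $\mathbb E\max U\ge\mathbb E\max V$. If $d_U^2\ge\varepsilon$ between any two of $M$ indices, then $\mathbb E\max U\ge c\sqrt{\varepsilon\log M}$.

**(F3)** (Brascamp–Lieb.) If $\zeta$ has density proportional to $e^{-\|\zeta\|^2/2-V(\zeta)}$, with $V$ convex and possibly infinite, then $v^T(\zeta-\mathbb E\zeta)$ is $\|v\|$-sub-Gaussian.

**(F4)** (Powers–Størmer.) The laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ on $\mathbb R^N$ can be coupled with mean squared distance at most $\sqrt N\|\Sigma-\Sigma'\|_F$.

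**(F5)** (Cauchy–Schwarz.) A set of $\mathcal N(z,I/t)$-measure at least $1/2$ has $\mathcal N(0,I/t)$-measure at least $\frac14e^{-t\|z\|^2}$.

## IV. Main results

### A. The comparable pairs

For processes $U,V$ on a common index set, let $\omega_\varepsilon(U,V)$ be the largest size of a set on which $d_U^2(s,s')>d_V^2(s,s')+\varepsilon$ for all $s\ne s'$. We call such a set a *clique*.

Given a probability vector $p_i$ on each $J_i$, put $X_i^p=\sum_jp_{ij}X_{ij}$, and define $Y^p$ in the same way. Set

$$\Omega_\varepsilon(X,Y)=\max\Big\{\max_i\omega_\varepsilon(Y_{i\cdot},X_{i\cdot}),\ \max_p\omega_\varepsilon(X^p,Y^p)\Big\}.$$

The following lemma drives the comparison. On a finite-dimensional Euclidean space $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, let $B=\operatorname{diag}(I,-I)$. Write $B(z,z')=z^TBz'$ and $B(z)=B(z,z)$.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ and $\kappa>0$ there are $\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $(z_s)_{s\in S}$ be a finite family in the unit ball of $\mathcal H$. Suppose that every subfamily with $B(z_s-z_{s'})>\varepsilon$ for all $s\neq s'$ has at most $e^{\delta N}$ members.*

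*Then there is a centered random vector $Z\in\mathbb R^S$ with $\max_s\mathbb Ee^{Z_s}\le e^{\kappa N}$ such that, for every $u\in\mathbb R^S$,*

$$\mathbb E\,B(z_{s^1}-z_{s^2})\le12\varepsilon.$$

*Here, given $Z$, the indices $s^1,s^2$ are drawn independently with probabilities proportional to $e^{u_s+Z_s}$.*

**Theorem 2 (Clique comparison theorem).** *Let all $X_{ij}$ and $Y_{ij}$ have variance at most $1$, and let $\sum_i|J_i|\le e^N$. Fix $\varepsilon\in(0,1)$.*

1. *There are $\delta>0$ and $N_0$, depending only on $\varepsilon$, such that if $N\ge N_0$ and $\Omega_\varepsilon(X,Y)\le e^{\delta N}$, then*
$$\operatorname{Def}(X,Y)\le20\sqrt{\varepsilon N}.$$
2. *With absolute constants $c,C>0$,*
$$\operatorname{Def}(X,Y)\ge c\,\varepsilon^{3/2}\sqrt{\log\Omega_\varepsilon(X,Y)}-C\sqrt{\log(2/\varepsilon)}.$$

**Corollary 1.** *For any sequence of such pairs with $N\to\infty$,*

$$\operatorname{Def}(X,Y)=o(\sqrt N)\iff\log\Omega_\varepsilon(X,Y)=o(N)\ \text{ for every }\varepsilon>0.$$

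**Remark 1.** The averages $X^p$ cannot be replaced by single entries. Take $M$ rows of two entries, with $X_{i1}=X_{i2}$ independent standard normals across rows and all $Y_{ij}$ independent standard normals. All increments between different rows agree. Yet $\operatorname{val}(X)\sim-\sqrt{2\log M}$, while $\operatorname{val}(Y)\sim-\sqrt{\log M}$.

### B. Matrices with arbitrary covariance

From now on $N=n+d\to\infty$, and $G\in\mathbb R^{n\times d}$ is any centered Gaussian matrix with

$$\operatorname{Var}\big(\operatorname{Tr}(M^TG)\big)\le\|M\|_F^2\quad\text{for all }M.\tag{1}$$

That is, the $nd\times nd$ covariance of the entries has operator norm at most $1$. It may be singular. All data may depend arbitrarily on $N$. Let $\Sigma(w,v)$ be the covariance matrix of $(G^Tv,Gw)\in\mathbb R^N$.

**Theorem 3 (GMT for arbitrary covariance).** *Let $w_i\in\mathbb R^d$ and $v_{ij}\in\mathbb R^n$ lie in the unit balls, where $I$ and $J_i$ are arbitrary nonempty sets. Suppose that a positive semidefinite $\Sigma$ satisfies*

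$$\sup_{i,j}\|\Sigma(w_i,v_{ij})-\Sigma\|_F=o(\sqrt N),\tag{2}$$

*and let $(g,h)\sim\mathcal N(0,\Sigma)$. Then, uniformly over bounded arrays $\psi$,*

$$\mathbb E\inf_i\sup_j\big(v_{ij}^TGw_i+\psi_{ij}\big)\ge\mathbb E\inf_i\sup_j\big(g^Tw_i+h^Tv_{ij}+\psi_{ij}\big)-o(\sqrt N).$$

For i.i.d. entries, (2) fixes $\|w\|$ and $\|v\|$. For matrix variables with a fixed number of columns, it fixes the two Gram matrices. For a symmetric $G$, it also accounts for a correlation between $g$ and $h$.

When that correlation is negligible, (2) can be removed. Assume that

$$\sup_{\|w\|,\|v\|\le1}\big\|\mathbb E[(G^Tv)(Gw)^T]\big\|_F=o(\sqrt N).\tag{3}$$

Put $P(w)=\operatorname{Cov}(Gw)$ and $Q(v)=\operatorname{Cov}(G^Tv)$. Write $w\sim w_0$ if $\|P(w)-P(w_0)\|_F\le N^{1/4}$, and $v\sim v_0$ if $\|Q(v)-Q(v_0)\|_F\le N^{1/4}$. For compact subsets $\mathcal S_w,\mathcal S_v$ of the unit balls and a continuous $\psi$, define

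$$\Phi=\min_{w}\max_{v}\ v^TGw+\psi(w,v),\qquad
\phi=\inf_{w_0}\sup_{v_0}\ \mathbb E\min_{w\sim w_0}\max_{v\sim v_0}\ g^Tw+h^Tv+\psi(w,v).$$

Here $w,w_0\in\mathcal S_w$ and $v,v_0\in\mathcal S_v$, and the vectors $g\sim\mathcal N(0,Q(v_0))$ and $h\sim\mathcal N(0,P(w_0))$ are independent.

**Theorem 4.** *Assume (1) and (3).*

1. *We have $\mathbb E\Phi\ge\phi-o(\sqrt N)$.*
2. *If the sets are convex and $\psi$ is convex-concave, then $\mathbb E\Phi=\phi+o(\sqrt N)$.*

By (F1), $\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2e^{-t^2/2}$. Both statements therefore also hold for $\Phi$ with high probability.

## V. Applications

### A. Multi-source regression with dependent sources

Suppose that each row of $G$ is correlated with at most $k$ rows, including itself. Let $v_{(a)}$ be the restriction of $v$ to the rows correlated with row $a$. By (1), column $a$ of the matrix in (3) has norm at most $\|v_{(a)}\|$. Hence that matrix has Frobenius norm at most $\sqrt k$, and Theorem 4 applies whenever $k=o(N)$. This covers a different covariance for every sample, as well as time series with any sublinear range of dependence.

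In the setting of [3], let $G$ stack the matrices $G_\ell\Sigma_\ell^{1/2}\in\mathbb R^{m\times d}$ for $\ell\le k$. Now allow correlations

$$\mathbb E(G_\ell)_{ai}(G_{\ell'})_{bj}=C_{\ell\ell'}\delta_{ab}\delta_{ij}.$$

If $\|C\|\max_\ell\|\Sigma_\ell\|\le1$ and $m\to\infty$, then (1) and (3) hold for any number of sources. The AO is given by

$$P(w)_{\ell\ell'}=C_{\ell\ell'}\big(w^T\Sigma_\ell^{1/2}\Sigma_{\ell'}^{1/2}w\big)I_m,\qquad
Q(v)=\sum_{\ell,\ell'}C_{\ell\ell'}(v_\ell^Tv_{\ell'})\,\Sigma_\ell^{1/2}\Sigma_{\ell'}^{1/2}.$$

Take a loss $\mathcal L(u)=\max_{v\in\mathcal S_v}v^Tu-\mathcal L^*(v)$ and a regularizer $R$, with $\mathcal L^*$ and $R$ continuous. Theorem 4 bounds $\min_{w\in\mathcal S_w}\mathcal L(Gw-\nu)+R(w)$ from below for any noise vector $\nu$. The set $\mathcal S_w$ may be sparse or discrete. In the convex case the bound is asymptotically exact.

### B. Escape through a mesh

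Gordon's escape theorem bounds $\min\|Gw\|$ by $\sqrt n$ minus a Gaussian width. It extends to dependent, non-identically distributed rows with no loss in either constant. Put

$$Q_w=\frac{\mathbb E[G^TP(w)G]}{\operatorname{Tr}P(w)},$$

with $Q_w=0$ if $P(w)=0$.

**Corollary 2.** *Assume (1) and (3). For a compact subset $\mathcal T$ of the unit ball and $\gamma\sim\mathcal N(0,I_d)$,*

$$\mathbb E\min_{w\in\mathcal T}\|Gw\|\ge\inf_{w\in\mathcal T}\Big[\sqrt{\operatorname{Tr}P(w)}-\mathbb E\max_{u\in\mathcal T}\gamma^TQ_w^{1/2}u\Big]-o(\sqrt N).$$

## VI. Conclusion and future work

Exponential cliques are the only obstruction to Gordon's comparison at leading order, and they are absent for matrices with bounded covariance. Our errors are additive, so we do not obtain multiplicative tail bounds of the kind proved in [3]. Our $\delta(\varepsilon)$ is also extremely small. It would be useful to know whether it can be taken polynomial in $\varepsilon$.

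## Appendix A. Proof of Theorem 2

We prove the theorem assuming Lemma 1.

### Part 1

Divide both processes by $\sqrt2$ and put $\alpha=\sqrt{\varepsilon/2}$. The clique threshold becomes $\alpha^2$, and it suffices to prove $\operatorname{Def}\le20\alpha\sqrt N$.

Write $X_{ij}=\xi_1^Tx_{ij}$ and $Y_{ij}=\xi_2^Ty_{ij}$ with independent standard Gaussian $\xi_1,\xi_2$. The points $z_{ij}=(x_{ij},y_{ij})$ lie in the unit ball, and $B$ applied to their differences gives $d_X^2-d_Y^2$. Let $\mathcal C_i=\operatorname{conv}\{z_{ij}:j\in J_i\}$.

Fix $\psi$. Set $\beta=\sqrt N/\alpha$ and $\lambda=\alpha^3\sqrt N$, and choose $\tau\le\alpha^{14}$ with $1/\tau\in\mathbb N$. We always use Lemma 1 with accuracy $\alpha^2$ and $\kappa=\tau$. This determines $\delta$ and $N_0$.

*Step 1: smoothing the rows.* Apply Lemma 1 to row $i$ with $\mathcal H_1,\mathcal H_2$ exchanged, obtaining $Z^i$. With an independent standard Gaussian $\xi'\in\mathcal H$, put

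$$f_i(\xi)=\frac1\beta\,\mathbb E\log\sum_j\exp\Big(\beta\big((\xi+\alpha\xi')^Tz_{ij}+\psi_{ij}\big)+Z^i_j\Big).$$

This function is smooth and convex, with gradient in $\mathcal C_i$. By Jensen's inequality and (F1),

$$0\le f_i(\xi)-\max_j(\xi^Tz_{ij}+\psi_{ij})\le4\alpha\sqrt N.$$

Its Hessian is $\beta$ times the expected Gibbs covariance of $z_{ij}$. Lemma 1, applied for each $\xi'$, gives $\operatorname{Tr}(B\nabla^2f_i)\ge-6\alpha\sqrt N$. Gaussian integration by parts also writes the Hessian as $\alpha^{-1}\mathbb E[\bar z\,\xi'^T]$, where the Gibbs mean $\bar z$ has norm at most $1$. By Bessel's inequality, $\|\nabla^2f_i\|_F\le1/\alpha$.

Next take the Moreau envelope

$$\Lambda_i(\xi)=\min_\zeta\ f_i(\zeta)+\frac{\|\xi-\zeta\|^2}{2\lambda},\qquad m_i=\nabla\Lambda_i.$$

Then $f_i-\lambda/2\le\Lambda_i\le f_i$ and $m_i(\xi)=\nabla f_i(\xi-\lambda m_i(\xi))\in\mathcal C_i$. If $H$ is the Hessian of $f_i$ at the minimizer, then $\nabla^2\Lambda_i=H(I+\lambda H)^{-1}$. Thus $0\preceq H-\nabla^2\Lambda_i\preceq\lambda H^2$, and

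$$\operatorname{Tr}(B\nabla^2\Lambda_i)\ge-7\alpha\sqrt N.\tag{4}$$

Monotonicity of $\nabla f_i$ gives

$$\lambda\|m_i(\xi+\omega)-m_i(\xi)\|^2\le\omega^T\big(m_i(\xi+\omega)-m_i(\xi)\big)\le2\max_{j}|\omega^Tz_{ij}|.\tag{5}$$

Finally, put $F=-\beta^{-1}\log\sum_ie^{-\beta\Lambda_i}$. It is everywhere within $4\alpha\sqrt N$ of $\min_i\max_j(\xi^Tz_{ij}+\psi_{ij})$.

*Step 2: one short interpolation.* Fix $U\in\mathcal H$. Since $m_i(U)\in\mathcal C_i$, the bound on $\omega_\varepsilon(X^p,Y^p)$ lets us apply Lemma 1 to the family $(m_i(U))_{i\in I}$. With the resulting $Z$, put

$$\tilde F(\xi)=-\frac1\beta\,\mathbb E\log\sum_ie^{-\beta\Lambda_i(\xi)+Z_i}.$$

Jensen's inequality gives $0\le F-\tilde F\le\tau\alpha\sqrt N$.

Let $\omega_r=(\sqrt r\,\xi_1,\sqrt{\tau-r}\,\xi_2)$, whose covariance has derivative $B$. Then

$$\frac d{dr}\mathbb E\tilde F(U+\omega_r)=\frac12\mathbb E\operatorname{Tr}(B\nabla^2\Lambda_i)-\frac\beta4\mathbb E\,B(m_i-m_{i'}).$$

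Here all functions are evaluated at $U+\omega_r$, and $i,i'$ are independent samples from the Gibbs weights in $\tilde F$.

Let $\Delta=\max_i\|m_i(U+\omega_r)-m_i(U)\|$. By (5) and (F1),

$$\mathbb E\Delta^2\le4\sqrt{\tau N}/\lambda\le4\alpha^4.$$

Evaluating $m_i,m_{i'}$ at $U$ changes $B(m_i-m_{i'})$ by at most $8\Delta$. Lemma 1, applied for each $\omega_r$, therefore gives $\mathbb EB(m_i-m_{i'})\le28\alpha^2$. With (4), the derivative is at least $-11\alpha\sqrt N$. Hence, for every $U$,

$$\mathbb EF(U+\omega_\tau)\ge\mathbb EF(U+\omega_0)-12\tau\alpha\sqrt N.\tag{6}$$

*Step 3: summing.* Average (6) over an independent centered Gaussian $U$ with covariance $\operatorname{diag}(tI,(1-t-\tau)I)$. Summing over $t=0,\tau,\dots,1-\tau$ gives

$$\mathbb EF(\xi_1,0)\ge\mathbb EF(0,\xi_2)-12\alpha\sqrt N.$$

Replacing $F$ by the min-max on both sides costs at most $8\alpha\sqrt N$.

### Part 2

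Suppose that $U,V$ have variances at most $1$ and that $d_U^2\ge d_V^2+\varepsilon/2$ between any two of $M$ indices. Then $d_U^2\ge(1+\varepsilon/8)d_V^2$ on these indices, and (F2) gives

$$\mathbb E\max U-\mathbb E\max V\ge\big(1-(1+\varepsilon/8)^{-1/2}\big)\mathbb E\max U\ge c\,\varepsilon^{3/2}\sqrt{\log M}.\tag{7}$$

For a clique within one row, delete all other entries and apply (7).

Now take a clique of $M\ge2$ rows for $(X^p,Y^p)$, and delete the other rows. Represent the processes by points $z_{ij}$ as before, now with $\|z_{ij}\|^2\le2$. Let $k=\lceil1024/\varepsilon^2\rceil$. Sampling $k$ entries from $p_i$ shows that $p_i$ can be replaced by a vector with at most $k$ nonzero entries while moving $\sum_jp_{ij}z_{ij}$ by at most $\sqrt{2/k}$. This changes $d_{X^p}^2-d_{Y^p}^2$ by at most $16/\sqrt k\le\varepsilon/2$. Make this replacement and delete all entries outside the supports.

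Let $i^*$ be the almost surely unique minimizer of $X^p_i$, and let $\mu=\mathbb E\max X^p$. For rows with $\mathbb P(i^*=i)>0$, set

$$\psi_{ij}=-\mathbb E[X_{ij}\mid i^*=i],\qquad\bar\psi_i=\sum_jp_{ij}\psi_{ij}.$$

The variable $\bar\psi_{i^*}=-\mathbb E[\min X^p\mid i^*]$ has mean $\mu$ and variance at most $1$. Keep only the rows with $\bar\psi_i\ge\mu-2$. They contain $i^*$ with probability at least $3/4$. Since a maximum is at least an average,

$$\operatorname{val}(Y+\psi)\ge\mu-2-\mathbb E\max Y^p.$$

Each event $\{i^*=i\}$ is a convex set in $\xi_1$. By (F3), $\max_j(X_{i^*j}+\psi_{i^*j})\le\sqrt{2\log4k}$ with probability at least $3/4$. So the min-max of $X+\psi$ over the kept rows has a median at most $\sqrt{2\log4k}$. Its variance is at most $1$, which gives

$$\operatorname{val}(X+\psi)\le\sqrt{2\log4k}+1.$$

Subtract the last two bounds and apply (7). ∎

## Appendix B. Proof of Lemma 1

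We show that if two samples often violate the inequality, then many samples can form an almost regular simplex. The clique hypothesis confines this simplex to a few half-spaces that avoid its center, which is impossible.

In this appendix, constants depend only on $\varepsilon$. Write $z_s=(x_s,y_s)$. For indices $s^1,s^2,\dots$, put $z^l=(x^l,y^l)=z_{s^l}$ and

$$R_{ll'}=\big(\|x^l-x^{l'}\|^2,\ \|y^l-y^{l'}\|^2\big)\in[0,4]^2.$$

Choose $b\in\mathbb N$ and $\eta>0$ with $8/b+8\eta<\varepsilon^2/64$. Cover $\{r\in[0,4]^2:r_1-r_2\ge4\varepsilon\}$ by $K_0$ boxes $\{\|r-r^*\|_\infty\le\eta\}$ whose centers lie in that set. Put

$$a_0=\varepsilon/K_0,\qquad m=\lceil2b/a_0\rceil,\qquad L=mb,\qquad\nu=\frac{(a_0/2)^L}{7L^2}.$$

### Step 1: an impossible configuration

Fix a center $r^*$, and suppose that $\|R_{ll'}-r^*\|_\infty\le2\eta$ for all $l\ne l'$. If $\sum_lc_l=0$, then $\|\sum c_lx^l\|^2=-\frac12\sum c_lc_{l'}\|x^l-x^{l'}\|^2$. Hence

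$$\Big|\,\big\|\textstyle\sum c_lx^l\big\|^2-\tfrac{r_1^*}2\sum c_l^2\,\Big|\le\eta\big(\sum|c_l|\big)^2,$$

and the same holds for $y$ with $r_2^*$. Let $o$ be the mean of $z^1,\dots,z^b$, and let $o'$ be the mean of any $b$ later points. It follows that

$$B(z^l-o)\ge2\varepsilon-8\eta\ge\varepsilon\quad(l>b),\qquad\|o'-o\|^2\le\frac8b+8\eta<\frac{\varepsilon^2}{64}.\tag{8}$$

For each possible $o$, let $S_o=\{s:B(z_s-o)\ge\varepsilon\}$. Fix a maximal set $T_o\subset S_o$ such that $B(z_\tau-o,z_{\tau'}-o)<\varepsilon/2$ for distinct $\tau,\tau'\in T_o$. Such pairs satisfy $B(z_\tau-z_{\tau'})>\varepsilon$, so

$$|T_o|\le e^{\delta N}.$$

By maximality, we can assign to each $s\in S_o$ a *label* $\tau(s)\in T_o$ with $B(z_s-o,z_{\tau(s)}-o)\ge\varepsilon/2$. Define

$$D(z)=\max_{b<l\le m}B\big(z-o,\ z_{\tau(s^l)}-o\big).$$

For $1\le n\le L$, put $\eta_n=\eta(1+n/L)$ and $\varepsilon_n=\frac\varepsilon2(1-\frac n{2L})$. Let $E_n$ be the set of tuples $(s^1,\dots,s^n)$ such that:

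- **(a)** $\|R_{ll'}-r^*\|_\infty\le\eta_n$ for all $l<l'\le n$;
- **(b)** if $n\ge m$, then $D(z^l)\ge\varepsilon_n$ for all $b<l\le n$.

By (8), condition (a) ensures that the labels exist. For $n=m$, it implies (b).

The set $E_L$ is empty. Indeed, for a tuple in $E_L$, each of the $L-b$ later points lies in one of $m-b$ half-spaces $\{z:B(z-o,z_\tau-o)\ge\varepsilon/4\}$. One half-space contains $b$ of these points, and hence their mean $o'$. Since $\|z_\tau-o\|\le2$, this forces $\|o'-o\|\ge\varepsilon/8$, contradicting (8).

### Step 2: the perturbation

For $n<L$, choose continuous $[0,1]$-valued functions $\varphi_n$ and $\chi_n$ as follows:

- $\varphi_n(r)=0$ if $\|r-r^*\|_\infty\le\eta_n$, and $\varphi_n(r)=1$ if $\|r-r^*\|_\infty\ge\eta_{n+1}$;
- $\chi_n=1$ on $[\varepsilon_n,\infty)$, and $\chi_n=0$ on $(-\infty,\varepsilon_{n+1}]$.

By the Weierstrass theorem, there are constants $p,M$ such that the following approximations hold for all $n$ and all centers $r^*$.

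**(A1)** On $[0,4]^2$, $\varphi_n$ is within $\nu$ of $\sum_qc_qk_q$. Here $k_q(r)=e^{-q\cdot r}$, $q\in\{0,\dots,p\}^2$ and $\sum|c_q|\le M$.

**(A2)** On the unit ball, $\chi_n(D(z))$ is within $\nu$ of $v^T\Gamma(z)$, where $\Gamma(z)=2^{-p/2}(1,z)^{\otimes p}$. The vector $v$ has norm at most $M$ and is determined by $o$ and the labels in $D$.

For (A2), approximate $\chi_n(\max_l\lambda_l)$ by a fixed polynomial on $[-4,4]^{m-b}$. Then substitute the affine functions $B(z-o,z_\tau-o)$, whose coefficient vectors have norm at most $3$. In particular, $p$ and $M$ do not depend on $\dim\mathcal H$.

Each $k_q(R_{12})$ is a Gaussian kernel on $S$, so it is positive semidefinite with unit diagonal. Let $W^q$ be a centered Gaussian process with this covariance. Let $\zeta$ be standard Gaussian and let $t_q$ be uniform on $[1,2]$, all independent. Define

$$Z_s=\theta\Big(\zeta^T\Gamma(z_s)+\sum_qt_qW_s^q\Big),\qquad\theta^2=\frac{2\kappa N}{1+4(p+1)^2}.$$

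Then $Z$ is centered and $\mathbb Ee^{Z_s}\le e^{\kappa N}$.

Fix $u$. Given $Z$, let $s^1,s^2,\dots$ be independent samples with weights proportional to $e^{u_s+Z_s}$. Until the last line of the proof, $\mathbb E$ and $\mathbb P$ are conditional on $t=(t_q)$.

### Step 3: a new sample often extends the simplex

We first prove the Ghirlanda–Guerra identities in the form we need, following [12, Ch. 3]. Fix $q$, write $W=W^q$, and view $f=\log\sum_se^{u_s+Z_s}$ as a convex function of $t_q\in[0,3]$. Put $\bar f=\mathbb Ef$. Gaussian integration by parts and (F1) give

$$\bar f'=\theta\,\mathbb EW_{s^1}=\theta^2t_q\big(1-\mathbb Ek_q(R_{12})\big)\in[0,3\theta^2],\qquad\mathbb E|f-\bar f|\le C\theta.\tag{9}$$

The Gibbs variance of $W$ is $f''/\theta^2$. Its expectation therefore has integral at most $3$ over $t_q\in[1,2]$.

The Gibbs mean of $W$ is $f'/\theta$. For $0<h\le1$, convexity gives

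$$\mathbb E|f'(t_q)-\bar f'(t_q)|\le\bar f'(t_q+h)-\bar f'(t_q-h)+C\theta/h.$$

The integral of the right side over $[1,2]$ is at most $6\theta^2h+C\theta/h$. Taking $h=\theta^{-1/2}$ and combining the two estimates yields

$$\int_1^2\mathbb E|W_{s^1}-\mathbb EW_{s^1}|\,dt_q\le C\sqrt\theta.$$

By Markov's inequality, after enlarging $C$, the bound $\mathbb E|W^q_{s^1}-\mathbb EW^q_{s^1}|\le C\sqrt\theta$ holds for all $q$ outside a set of $t$ of probability $\varepsilon$. Fix such a *good* $t$.

For $l\le n$, integration by parts gives

$$\mathbb E[1_{E_n}W_{s^l}]=\theta t_q\,\mathbb E\Big[1_{E_n}\Big(1+\sum_{l'\le n,\,l'\ne l}k_q(R_{ll'})-nk_q(R_{l,n+1})\Big)\Big].$$

Comparing this with $\mathbb P(E_n)\,\mathbb EW_{s^1}$ and using (9), we obtain

$$n\,\mathbb E[1_{E_n}k_q(R_{l,n+1})]=\mathbb P(E_n)\,\mathbb Ek_q(R_{12})+\sum_{l'\le n,\,l'\ne l}\mathbb E[1_{E_n}k_q(R_{ll'})]+O(\theta^{-1/2}).$$

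By (A1), for large $N$ this identity holds for $\varphi_n$ with error at most $(2n+1)\nu$.

Put $a=\mathbb P(\|R_{12}-r^*\|_\infty\le\eta)$. Then $\mathbb E\varphi_n(R_{12})\le1-a$, and $\varphi_n(R_{ll'})=0$ on $E_n$. Sum over $l$ and divide by $n$. The union bound gives

$$\mathbb P\big(E_n\text{ holds and (a) fails for }n+1\big)\le(1-a)\,\mathbb P(E_n)+(2L+1)\nu.\tag{10}$$

### Step 4: a new sample stays in the half-spaces

Let $m\le n<L$, and condition also on all the $W^q$. For $j\le n$, the conditional density of $\zeta$ given $s^1,\dots,s^j$ is proportional to

$$\exp\Big(-\tfrac12\|\zeta\|^2+\theta\sum_{l\le j}\zeta^T\Gamma(z^l)-jf\Big).$$

Since $f$ is convex in $\zeta$, (F3) applies to this law. The gradient of its log-density has mean zero, so the conditional mean of $\zeta$ is

$$\mu_j=\theta\Big(\sum_{l\le j}\Gamma(z^l)-j\,\mathbb E\big[\Gamma(z^{j+1})\mid s^1,\dots,s^j\big]\Big).\tag{11}$$

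On $E_n$, let $v$ be the vector from (A2), and let $v=0$ elsewhere. This vector is a function of $s^1,\dots,s^n$. Given $s^1,\dots,s^b$, it takes at most $1+e^{m\delta N}$ values, because each label lies in $T_o$. By (F3) and (F1),

$$\mathbb E\,v^T(\mu_n-\mu_b)=\mathbb E\,v^T(\zeta-\mu_b)\le M\sqrt{2\log2+2m\delta N}\le\nu\theta.\tag{12}$$

The last inequality holds when $\delta$ is small and $N$ is large in terms of $\varepsilon$ and $\kappa$. This is our choice of $\delta$.

Insert (11) into (12). On $E_n$, (A2) gives three bounds:

- $v^T\Gamma(z^l)\ge1-\nu$ for $b<l\le n$;
- $v^T\Gamma(z^{n+1})\le\chi_n(D(z^{n+1}))+\nu$;
- $v^T\mathbb E[\Gamma(z^{b+1})\mid s^1,\dots,s^b]\ge-\nu$, because $v^T\Gamma(z_s)\ge-\nu$ for every $s$.

After averaging over the $W^q$, we get

$$(n-b)\,\mathbb P(E_n)-n\,\mathbb E\big[1_{E_n}\chi_n(D(z^{n+1}))\big]\le(2n+1)\nu.$$

Since $b/n\le a_0/2$, it follows that

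$$\mathbb P\big(E_n\text{ holds and (b) fails for }n+1\big)\le\frac{a_0}2\,\mathbb P(E_n)+3\nu.\tag{13}$$

### Step 5: conclusion

Suppose that $a\ge a_0$. For $n<m$, only (a) needs to be checked. Thus (10) and (13) give, for every $n<L$,

$$\mathbb P(E_{n+1})\ge\frac{a_0}2\,\mathbb P(E_n)-6L\nu.$$

Since $\mathbb P(E_1)=1$, we get $\mathbb P(E_L)\ge(a_0/2)^L-6L^2\nu>0$. This contradicts Step 1.

So for good $t$, each of the $K_0$ boxes has probability less than $a_0$, and $\mathbb P(B(z^1-z^2)\ge4\varepsilon)\le\varepsilon$. Now average over $t$ and use $B(z^1-z^2)\le4$:

$$\mathbb EB(z^1-z^2)\le4\varepsilon+4\varepsilon+4\varepsilon.\qquad∎$$

## Appendix C. Proof of Theorem 3

Put $z=(w,v)$ and

$$A=\begin{pmatrix}0&G^T\\G&0\end{pmatrix}.$$

Then $v^TGw=\frac12z^TAz$ and $\Sigma(z)=\mathbb E[Azz^TA]$.

Let $K(a,b,c,d)=\mathbb E(a^TAb)(c^TAd)$, and let $T$ be its full symmetrization. We write $T(z)$, $T(z^2)$ and so on for contractions with copies of $z$. By (1), $K$ has norm at most $2$ as an operator on $N\times N$ matrices. Contracting one slot with a unit vector leaves an $N\times N^2$ matrix of norm at most $2$. Thus, for $\|z\|^2\le2$, we have $\|\Sigma(z)\|\le4$ and

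$$\|T\|_F=O(N),\qquad\|T(z)\|_F=O(\sqrt N),\qquad\|3T(z^2)-2\Sigma(z)\|_F=\|K(z,z,\cdot,\cdot)\|_F\le4.\tag{14}$$

The first two bounds also hold for $K$. By (F4), we may replace $\Sigma$ by one of the $\Sigma(z_{ij})$, so that $\|\Sigma\|\le4$.

### Step 1: discretization

Let $\lambda_i(u)=\sup_j(u^Tv_{ij}+\psi_{ij})$, which is $1$-Lipschitz. The two values to compare are $\inf_i\lambda_i(Gw_i)$ and $\inf_i(g^Tw_i+\lambda_i(h))$.

Fix $\eta>0$. Partition the unit balls into $e^{O(N)}$ cells of diameter $\eta$. Take an $\eta\sqrt N$-net, of size $e^{O(N)}$, of the ball of radius $3\sqrt N$ in $\mathbb R^n$. For each occupied $w$-cell and each net point $u$, keep one row that minimizes $\lambda_i(u)$ over the cell to within $1$. In each kept row, keep one entry per occupied $v$-cell, maximizing $\psi_{ij}$ to within $1$.

At most $e^{C_\eta N}$ entries remain. By (1), $\mathbb E\|G\|\le\sqrt n+\sqrt d$, so $\|G\|$ and $\|(g,h)\|$ are at most $3\sqrt N$ with probability tending to one. On that event, both values change by $O(\eta\sqrt N+1)$. Their variances are bounded, so the same holds for their means.

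Since $\eta$ is arbitrary, Corollary 1, after rescaling, reduces the theorem to showing that $\log\Omega_\varepsilon=o(N)$ for every $\varepsilon>0$.

### Step 2: cliques within a row

We use the following observation.

**(P)** Let $E$ be symmetric with $\|E\|\le4$ and $\|E\|_F=o(\sqrt N)$, and fix $\eta>0$. Then the ball $\|z\|^2\le2$ splits into $e^{o(N)}$ parts, within each of which $|(z-z')^TE(z-z')|\le\eta$.

Indeed, only $o(N)$ eigenvalues of $E$ exceed $\eta/16$ in absolute value. It suffices to partition their eigenspace finely.

Within row $i$, we have $d_X^2-d_Y^2=(z-z')^TE(z-z')$, where $E=\Sigma(z_{ij})-\Sigma$ for any fixed $j$. By (2) and (P), cliques within a row have size $e^{o(N)}$.

### Step 3: cliques of averaged rows

Let $z_i=(w_i,\sum_jp_{ij}v_{ij})$. Then $X_i^p=\frac12z_i^TAz_i$ and $Y_i^p=(g,h)^Tz_i$. By convexity,

$$\Sigma(z_i)\preceq\sum_jp_{ij}\Sigma(z_{ij})=\Sigma+E_i,\qquad\|E_i\|\le4,\quad\|E_i\|_F=o(\sqrt N).$$

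Suppose that, along a subsequence, $e^{cN}$ of these points form a clique for some $c>0$. Constants below may depend on $c$.

We first pass to a large subfamily on which the quartic $T(z^4)$ behaves like a quadratic. Put $t=cN/4$ and $S=t^{-1}\sum_aT(e_a,e_a,\cdot,\cdot)$. For $y\in\mathbb R^N$, define

$$H(y)=T(y^2)-S,\qquad b(y)=6Sy-2T(y^3).$$

Let $y=z+\zeta$ with $\zeta\sim\mathcal N(0,I/t)$, and let $\zeta^{[2]},\zeta^{[3]}$ be the Wick tensor powers of $\zeta$. Thus $T(\zeta^2)=T(\zeta^{[2]})+S$ and $T(\zeta^3)=T(\zeta^{[3]})+3S\zeta$. Expanding gives

$$H(y)-T(z^2)=2T(z,\zeta)+T(\zeta^{[2]}),$$

$$T(z^3)-3H(y)z-b(y)=3T(z,\zeta^{[2]})+2T(\zeta^{[3]}).$$

By (14), the mean squared norms of the right sides are $O(N/t+N^2/t^2)$ and $O(N/t^2+N^2/t^3)$. Hence, with probability at least $1/2$,

$$\|T(z^2)-H(y)\|_F\le C,\qquad\|T(z^3)-3H(y)z-b(y)\|\le CN^{-1/2}.\tag{15}$$

By (F5) and averaging, there is a single $y$ for which (15) holds for at least $\frac14e^{cN/2}$ members of the clique. Fix this $y$ and one of these members, $z_{i_0}$.

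Fix $\eta>0$ and apply (P) to $E_{i_0}$. Exponentially many of these members lie in one part. By Ramsey's theorem, this part contains $L=\lceil64/\eta^2\rceil$ members whose pairwise squared distances lie in one interval of length $\eta$.

Write $\operatorname{av}$ for the average over these $L$ points, or over all their ordered pairs. Put

$$\bar z=\operatorname{av}z,\qquad\tilde z=z-\bar z,\qquad\rho=\operatorname{av}\tilde z\tilde z^T.$$

The Gram matrix of the $\tilde z$ is $-\frac12\Pi D\Pi$, where $D$ is the matrix of squared distances and $\Pi$ is the centering projection. Therefore

$$\|\rho\|_F\le4/\sqrt L+\eta/2\le\eta.$$

By (P), we also have $|\operatorname{Tr}(E_{i_0}\rho)|\le\eta$. Define

$$m_2=\operatorname{av}T(\bar z^2,\tilde z^2),\quad m_3=\operatorname{av}T(\bar z,\tilde z^3),\quad m_4=\operatorname{av}T(\tilde z^4)\ge0,\quad\mu=\operatorname{Tr}(H(y)\rho).$$

Test the second bound in (15) against $\tilde z$ and average. This gives

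$$3m_2+3m_3+m_4=3\mu+o(1).\tag{16}$$

Next, $3T(\rho,\rho)=\mathbb E(\operatorname{Tr}A\rho)^2+2\mathbb E\operatorname{Tr}(A\rho A\rho)\ge0$. Testing the first bound in (15) against $\rho$ and averaging gives

$$\mu=m_2+T(\rho,\rho)+O(\eta)\ge m_2-O(\eta).\tag{17}$$

The same bound at $z_{i_0}$, together with (14), gives

$$3\mu\le2\operatorname{Tr}(\Sigma\rho)+O(\eta).\tag{18}$$

The average of $X^p$ over the $L$ points is $\frac12\operatorname{Tr}\big(A(\bar z\bar z^T+\rho)\big)$, which has variance $\frac14T(\bar z^4)+O(\eta)$. By (16)–(18),

$$\begin{aligned}
\operatorname{av}d_{X^p}^2&=\tfrac12\big(\operatorname{av}T(z^4)-T(\bar z^4)\big)+O(\eta)\\
&=3m_2+2m_3+\tfrac12m_4+O(\eta)\\
&=\tfrac23(3m_2+3m_3+m_4)+m_2-\tfrac16m_4+O(\eta)\\
&\le2\operatorname{Tr}(\Sigma\rho)+O(\eta)+o(1)\\
&=\operatorname{av}d_{Y^p}^2+O(\eta)+o(1).
\end{aligned}$$

On a clique, the first average exceeds the last by at least $\varepsilon(1-1/L)$. This is a contradiction for small $\eta$. ∎

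## Appendix D. Proofs of Theorem 4 and Corollary 2

**Proof of Theorem 4.** Let $\mathcal W\subset\mathcal S_w$ be a maximal set of points whose matrices $P(w)$ are more than $N^{1/4}$ apart in Frobenius norm.

For $y\sim\mathcal N(w,I/t)$, the matrix $\hat P(y)=\mathbb E_G[G(yy^T-I/t)G^T]$ estimates $P(w)$. By the bounds on $K$ in (14), its mean squared error is $O(N/t+N^2/t^2)$. Take $t=CN^{3/4}$ with $C$ large. Then

$$\|\hat P(y)-P(w)\|_F\le\tfrac12N^{1/4}$$

with probability at least $1/2$. For distinct $w\in\mathcal W$, these sets of $y$ are disjoint. So (F5) gives $|\mathcal W|\le4e^t$.

For each $w_0\in\mathcal W$, choose $v_0$ attaining the supremum in $\phi$ to within $1$. By maximality of $\mathcal W$,

$$\Phi\ge\min_{w_0\in\mathcal W}\ \min_{w\sim w_0}\max_{v\sim v_0}\ v^TGw+\psi(w,v).$$

By (F1), exchanging the first minimum with the expectation costs $O(N^{3/8})$. By (3), each remaining problem satisfies (2) with $\Sigma=\operatorname{diag}(Q(v_0),P(w_0))$. Applying Theorem 3 to the problem with the smallest mean proves Part 1.

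For Part 2, exchange the minimum and maximum in $\Phi$ and apply Part 1 to $-G^T$ and $-\psi$. This gives

$$\mathbb E\Phi\le\sup_{v_0}\inf_{w_0}\mathbb E\max_{v\sim v_0}\min_{w\sim w_0}\big(g^Tw+h^Tv+\psi\big)+o(\sqrt N)\le\phi+o(\sqrt N).\qquad∎$$

**Proof of Corollary 2.** Fix $\eta>0$. If $\operatorname{Tr}P(w)<\eta^2N$ for some $w\in\mathcal T$, the claim holds with error $\eta\sqrt N$. Otherwise, apply Theorem 4 with $\mathcal S_w=\mathcal T$, $\mathcal S_v$ the unit ball and $\psi=0$.

Fix $w_0$ and let $h\sim\mathcal N(0,P(w_0))$. The matrix $Q(h)$ has mean $\operatorname{Tr}P(w_0)\,Q_{w_0}$. Its Frobenius fluctuations are $O_{\mathbb P}(N)$, because $\|K\|_F=O(N)$. Also $\|h\|^2=\operatorname{Tr}P(w_0)+O_{\mathbb P}(\sqrt N)$ and $\|Q_{w_0}\|\le1$. Hence

$$\big\|Q(h/\|h\|)-Q_{w_0}\big\|_F=O_{\mathbb P}(1).$$

We may therefore choose $v_0$ with $\|Q(v_0)-Q_{w_0}\|_F\le\frac12N^{1/4}$. With probability tending to one, $h/\|h\|\sim v_0$, and then $\max_{v\sim v_0}h^Tv=\|h\|$. By (F1), the mean of this maximum is $\sqrt{\operatorname{Tr}P(w_0)}+O(1)$. Finally, (F4) gives

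$$\mathbb E\min_{w\sim w_0}g^Tw\ge-\mathbb E\max_{u\in\mathcal T}\gamma^TQ_{w_0}^{1/2}u-o(\sqrt N).$$

These estimates are uniform in $w_0$. Add them and let $\eta\to0$. ∎

## References

[1] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[2] C. Thrampoulidis, S. Oymak and B. Hassibi, "The Gaussian min-max theorem in the presence of convexity," arXiv:1408.4837.

[3] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356.

[4] O. Dhifallah and Y. M. Lu, "On the inherent regularization effects of noise injection during training," *ICML*, 2021.

[5] A. Jain, A. Montanari and E. Sasoglu, "Scaling laws for learning with real and surrogate data," *NeurIPS*, 2024.

[6] M. E. Mallory, K. H. Huang and M. Austern, "Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation," arXiv:2502.15752.

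[7] R. Ghane, V. Malik and B. Hassibi, "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[8] "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278.

[9] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv preprint, 2005.

[10] S. Ghirlanda and F. Guerra, "General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity," *J. Phys. A*, 1998.

[11] D. Panchenko, "A note on Talagrand's positivity principle," *Electron. Commun. Probab.*, 2007.

[12] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[13] R. Eldan, "A simple approach to chaos for $p$-spin models," *J. Stat. Phys.*, 2020.
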